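# On a maximum principle for the boundary data of Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the space-time boundary data used by Liu and Zhang to identify the running cost of a mean field game (MFG) obey a maximum principle. We show that they do for the viscous MFG system with quadratic Hamiltonian and a continuous local running cost that is nondecreasing in the density. In any Lipschitz subdomain, the differences of $u$ and of $u+2\log m$ between two solutions are jointly bounded by their boundary values, with constant one. If the terminal cost is also continuous, local and nondecreasing, then the value function and the terminal density increase with the initial density, and the initial-to-terminal density map is an $L^1$ contraction. The contraction can fail at intermediate times. We also prove two converses. For time-independent $C^1$ running costs and a constant terminal cost, contraction for all horizons is equivalent to monotonicity of the cost. On a smooth domain, among smooth Hamiltonians $H(p)$ with positive definite Hessian and minimum at the origin, contraction for all horizons and all such monotone costs holds only for $H=\frac c2|p|^2+\mathrm{const}$.

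## 1. Introduction

### 1.1. Problem setup and background

Mean field games, introduced in [6, 11], describe Nash equilibria of a continuum of identical agents. Let $\Omega'\subset\mathbb R^n$, $n\ge1$, be a bounded Lipschitz domain with $|\Omega'|=1$. Put $Q'=\Omega'\times(0,T)$ and $\Sigma'=\partial\Omega'\times(0,T)$. The value function $u$ and the population density $m$ solve

$$
\begin{cases}
-\partial_tu-\Delta u+\frac12|\nabla u|^2=F(x,t,m)&\text{in }Q',\\
\partial_tm-\Delta m-\operatorname{div}(m\nabla u)=0&\text{in }Q',\\
\partial_\nu u=\partial_\nu m=0&\text{on }\Sigma',\\
u(x,T)=G(x,m(x,T)),\quad m(x,0)=m_0(x)&\text{in }\Omega'.
\end{cases}\tag{1.1}
$$

Let $\Omega\Subset\Omega'$ be a Lipschitz domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Liu and Zhang [15] introduced the measurement map

$$
\mathcal N_F(m_0)=(u,m)\big|_{\partial Q}.
$$

Their main theorem states that $\mathcal N_F$ determines, in $\Omega$, a monotone time-independent cost that is holomorphic in $m$, vanishes at $m=1$ and has positive slope there. We refer to [13, 14] for related identifiability results.

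This measurement records values on the whole boundary of a cylinder, and no fluxes. Such data are the natural data of a maximum principle, which suggests two questions. Do the values on $\partial Q$ bound the solution in $Q$? Do the outputs $u(\cdot,0)$ and $m(\cdot,T)$ increase with the input $m_0$? Distinct probability densities are never ordered, so under the probability constraint of [15] the second question becomes whether

$$
\|m_1(T)-m_2(T)\|_{L^1(\Omega')}\le\|m_1(0)-m_2(0)\|_{L^1(\Omega')}\tag{1.2}
$$

for any two equilibria of the same game.

One might expect the answer to be no. Agents leave a place before a crowd arrives, so adding agents can lower the density, and we show that (1.2) is indeed false in general if $T$ is replaced by an earlier time. Nevertheless, both questions have a positive answer for local monotone costs, with no smallness assumption. Moreover, (1.2) characterises both the monotonicity of the cost and the quadratic form of the Hamiltonian.

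### 1.2. Technical developments and discussion

The closest earlier work is that of Guéant [5]. He used the Hopf–Cole variables (2.1) to construct equilibria by a monotone iteration. Under his hypotheses, which include a terminal cost independent of $m$, monotone dependence on $m_0$ can be extracted from that iteration, although to our knowledge this has not been stated. The passage from order preservation and mass conservation to $L^1$ contraction is the Crandall–Tartar principle [3].

Comparison and contraction principles for static optimal transport problems were proved in [8, 12]. For MFGs without noise, Lions' reduction to an elliptic equation in space-time provides a maximum principle; see [17]. The Carleman-based stability estimates of [7, 9] concern other data sets, and their constants depend on a-priori bounds.

Our proofs have three ingredients.

The first is a monotonicity formula for pairs of solutions. A single solution conserves its mass, which is the integral of the product of its two Hopf–Cole factors. Given two solutions, the larger forward factor times the smaller backward factor has nonincreasing integral. The computation resembles the general relative entropy method of [16]. It localises to $Q$ and needs no differentiability of the costs.

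The second is a short-time expansion of the linearized system. In a thin annulus, the response caused by anticipation dominates direct diffusion and has the sign of $\partial_mF$.

The third is a family of probing modes that isolates this response for a general Hamiltonian. To our knowledge, the estimate in a subdomain, the contraction (1.2) in the presence of both noise and a running cost, and the two converses are new.

Section 2 states the results, and Section 3 treats the forward problem. Section 4 develops the three ingredients, and Section 5 proves the theorems.

## 2. Preliminaries and statement of main results

### 2.1. Notations and basic setting

For a pair $(u,m)$ with $m>0$ we write

$$
\psi=e^{-u/2},\qquad \phi=me^{u/2},\qquad w=2\log\phi=u+2\log m .\tag{2.1}
$$

Then $m=\phi\psi$, and the two equations in (1.1) become

$$
\partial_t\phi-\Delta\phi+V\phi=0,\qquad-\partial_t\psi-\Delta\psi+V\psi=0,\qquad V=\tfrac12F(x,t,\phi\psi).\tag{2.2}
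$$

Let $D$ be $\Omega$ or $\Omega'$. We call $(u,m)$ a *local solution* in $D\times(0,T)$ if

$$
\phi,\psi\in L^2(0,T;H^1(D))\cap C([0,T];L^2(D))
$$

are bounded above and below by positive constants and solve (2.2) in distributions. An *equilibrium* is a local solution in $Q'$ that satisfies (2.2) against all test functions in $H^1(\Omega')$, together with the last line of (1.1). Classical solutions of (1.1) with $m>0$ on $\overline{Q'}$ are equilibria. Values on $\Sigma$ are traces, and suprema are essential suprema.

We denote by $\mathcal O$ the set of probability densities on $\Omega'$ that are bounded above and below by positive constants. The Neumann heat semigroup of $\Omega'$ is $P_t$. The heat semigroup of $\mathbb R^n$ is $e^{t\Delta}$, with kernel $\Gamma(\cdot,t)$.

### 2.2. Admissible class

**Definition 2.1.** The costs $F$ and $G$ are *admissible* if $F\in C(\overline{Q'}\times[0,\infty))$, $G\in C(\overline{\Omega'}\times[0,\infty))$, and both are nondecreasing in the last variable $z$.

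No growth condition or normalisation is imposed. Unlike [15], we take $G$ to be local. This includes every continuous terminal cost independent of $m$.

### 2.3. Main results

**Theorem 2.2.** *Let $F$ be admissible, and let $(u_j,m_j)$, $j=1,2$, be local solutions in $Q$. Then in $Q$ both $u_1-u_2$ and $w_1-w_2$ are at most*

$$
\max\Big\{\sup_\Sigma(u_1-u_2),\ \sup_\Sigma(w_1-w_2),\ \sup_\Omega(w_1-w_2)(\cdot,0),\ \sup_\Omega(u_1-u_2)(\cdot,T)\Big\}.\tag{2.3}
$$

*In particular, if $|u_1-u_2|\le\delta$ and $|w_1-w_2|\le\delta$ on $\partial Q$, then $|u_1-u_2|\le\delta$ and $|\log(m_1/m_2)|\le\delta$ in $Q$.*

Thus $\mathcal N_F(m_0)$ controls the equilibrium in $Q$ with a constant independent of $F$, $T$ and $\Omega$. Nothing is assumed outside $Q$, so this theorem also covers nonlocal terminal costs.

**Theorem 2.3.** *Let $F$ and $G$ be admissible.*

*(i) Every $m_0$ bounded above and below by positive constants gives a unique equilibrium.*

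*(ii) Any two equilibria satisfy*

$$
\int_{\Omega'}(m_1-m_2)_+(x,T)\,dx\le\int_{\Omega'}(m_1-m_2)_+(x,0)\,dx .
$$

*In particular, (1.2) holds.*

*(iii) If $m_1(0)\le m_2(0)$, then $u_1\le u_2$ and $w_1\le w_2$ in $Q'$, and $m_1(T)\le m_2(T)$.*

*(iv) Assertions (ii) and (iii) hold with $\Omega,Q$ in place of $\Omega',Q'$ for any two local solutions in $Q$ that satisfy the terminal condition in $\Omega$ and satisfy $u_1\le u_2$, $w_1\le w_2$ on $\Sigma$.*

By density, $m_0\mapsto m(T)$ extends to an $L^1$ contraction on all probability densities. The next result shows that monotonicity, a standing assumption in [15], can be tested from initial and terminal densities alone, provided that the horizon may vary.

**Theorem 2.4.** *Let $F=F(x,z)\in C^1(\overline{\Omega'}\times[0,\infty))$, and let $G$ be constant. If $F$ is nondecreasing in $z$, then (1.2) holds for every $T>0$. Otherwise, for every sufficiently small $T$, it fails for two equilibria with smooth initial densities in $\mathcal O$.*

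For the last result we also consider a general Hamiltonian:

$$
-\partial_tu-\Delta u+H(\nabla u)=F(x,t,m),\qquad
\partial_tm-\operatorname{div}\big(\nabla m+m\nabla H(\nabla u)\big)=0.\tag{2.4}
$$

We impose $\partial_\nu u=0$ and zero flux for $m$ on $\Sigma'$, together with the last line of (1.1). Here an equilibrium consists of a classical solution $u$ and a weak solution $m$ bounded between positive constants.

**Theorem 2.5.** *Let $\partial\Omega'$ be smooth.*

*(i) Let $0<\theta<1$. For every sufficiently small $T$ there is a smooth $a(x,t)\ge0$ such that (1.1), with $F=a(x,t)(z-1)$ and $G=0$, has two equilibria with initial densities in $\mathcal O$ and*

$$
\|m_1(\theta T)-m_2(\theta T)\|_{L^1}>\|m_1(0)-m_2(0)\|_{L^1}.
$$

*(ii) Let $H\in C^\infty(\mathbb R^n)$ satisfy $D^2H>0$ and $\nabla H(0)=0$. Then (1.2) holds for all $T$, all admissible costs and all equilibria of (2.4) with initial densities in $\mathcal O$ if and only if $H(p)=\frac c2|p|^2+H(0)$ for some $c>0$. For any other such $H$, it fails for every small $T$, with a smooth time-dependent admissible $F$ and with $G$ independent of $m$.*

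## 3. Auxiliary results on the forward problem

**Lemma 3.1.** *Let $\mathbf z=(\phi_1,\phi_2,\psi_1,\psi_2)$ come from two local solutions in $D\times(0,T)$, and let $\Theta\in C^2((0,\infty)^4)$. Assume one of the following:*

- *$D=\Omega'$ and both solutions are equilibria;*
- *$D=\Omega$ and the trace of $\mathbf z$ on $\Sigma$ lies in a closed convex set on which $\nabla\Theta=0$.*

*Then $\int_D\Theta(\mathbf z)\,dx$ is absolutely continuous on $[0,T]$, with derivative*

$$
\sum_{j=1}^2\int_D\nabla\psi_j\cdot\nabla\Theta_{\psi_j}-\nabla\phi_j\cdot\nabla\Theta_{\phi_j}
+V_j\big(\psi_j\Theta_{\psi_j}-\phi_j\Theta_{\phi_j}\big)\,dx.\tag{3.1}
$$

*Proof.* Let $\mathbf z_h$ be a mollification of $\mathbf z$ in time, and test the mollified equations with $(\nabla\Theta)(\mathbf z_h)$. In the second case this function lies in $H^1_0(\Omega)$, because averaging keeps the trace in the convex set. It converges to $(\nabla\Theta)(\mathbf z)$ in $L^2_{\rm loc}(0,T;H^1(D))$, so we may let $h\to0$. Continuity in $L^2(D)$ gives the identity up to the endpoints. ∎

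The next result adapts the existence argument for quadratic Hamiltonians in [2] to our setting.

**Proposition 3.2.** *For admissible costs, every $m_0$ bounded above and below by positive constants gives at least one equilibrium.*

*Proof.* Adding constants to the costs changes $u$ by an affine function of $t$. We may therefore assume $F,G\ge0$, so that $\psi\le1$ and $u\ge0$.

**Step I.** Suppose first that $F$ and $G$ are bounded. For $\varphi\ge0$, the equation $s=e^{-G(x,\varphi s)/2}$ has a unique root $s=\Psi(x,\varphi)$, and $\Psi$ is continuous.

Given nonnegative $(\mu,\varphi)\in L^2(Q')\times L^2(\Omega')$, set $V=\frac12F(x,t,\mu)$. Solve the Neumann problem for $\psi$ backward from $\Psi(x,\varphi)$, and then that for $\phi$ forward from $m_0/\psi(0)$. Both solutions lie between fixed positive constants. The map $(\mu,\varphi)\mapsto(\phi\psi,\phi(T))$ is continuous. Its range is relatively compact, by the Aubin–Lions lemma and the compactness of $P_t$. Schauder's theorem gives an equilibrium.

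**Step II.** Put $K=2\|m_0\|_\infty$. Below, $C$ depends only on $\Omega'$, $T$, $K$ and the bounds of $F,G$ for $z\le K+1$. Lemma 3.1 gives

$$
\frac d{dt}\int u=\int\tfrac12|\nabla u|^2-F,\qquad
\frac d{dt}\int u(m-K)=-\int\tfrac12(m+K)|\nabla u|^2+(m-K)F .
$$

We have $u(0)(K-m_0)\ge0$ and $(z-K)F\ge F-C$, and likewise for $G$. Integrating the second identity therefore gives $\iint F+\int G\le C$. The first identity then gives $\int u(t)\le C$ for all $t$.

**Step III.** Let $y=K/\psi$, so that $\phi/y=m/K$. For $p\ge2$, Lemma 3.1 shows that $\int\phi^p$ is nonincreasing and that

$$
\frac d{dt}\int(\phi^p-y^p)\le-4\int|\nabla y^{p/2}|^2+p\int V(y^p-\phi^p).
$$

The difference $y^p-\phi^p$ is positive only where $m<K$. Hence $V(y^p-\phi^p)\le Cy^p$, and $y^p-\phi^p\le C^p$ at $t=T$. For every $t$ we obtain

$$
\int(y^p-\phi^p)(t)+4\int_t^T\!\!\int|\nabla y^{p/2}|^2\le R_p:=C^p+Cp\iint y^p .
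$$

At $t=0$ we have $\phi^p\le y^p/2$. It follows that $\int\phi^p(t)\le\int\phi^p(0)\le R_p$, and so

$$
\sup_t\int y^p+\iint|\nabla y^{p/2}|^2\le3R_p.\tag{3.2}
$$

By Step II, $|\{y(t)>L\}|\to0$ as $L\to\infty$, uniformly in $t$. The Sobolev–Poincaré and Hölder inequalities, applied to $(y-L)_+$, give $\int y^2\le\epsilon\int|\nabla y|^2+C_\epsilon$ for every $\epsilon>0$. Thus (3.2) with $p=2$ bounds $\|y\|_{L^2(Q')}$.

Set $A_p=\max\{C,\|y\|_{L^p(Q')}\}$. The parabolic Sobolev inequality and (3.2) give $A_{p(1+2/n)}\le(C'p)^{1/p}A_p$. Iteration bounds $y$ in $L^\infty$. It therefore bounds $\phi(0)$, $\phi$ and $m\le\phi$.

Finally, apply Step I with $z$ replaced by $\min\{z,N\}$ in both costs. For $N\ge K+1$ the bound on $m$ is independent of $N$, so the truncation is inactive for large $N$. ∎

## 4. A-priori estimates and analysis of the linearized systems

### 4.1. A monotonicity formula

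For two local solutions put

$$
\rho=\log\frac{\phi_1}{\phi_2}=\frac{w_1-w_2}2,\qquad
\sigma=\log\frac{\psi_2}{\psi_1}=\frac{u_1-u_2}2 .
$$

Then $\rho-\sigma=\log(m_1/m_2)$. For $\lambda\ge1$ define

$$
\beta(\xi)=1-e^{-\lambda\xi_+^2},\qquad
\eta(\xi)=\int_0^\xi\beta,\qquad
\alpha_\pm=\beta'\pm\beta(1-\beta).
$$

The function $\eta$ is $C^2$, and it tends to $\xi_+$ as $\lambda\to\infty$. For $\xi\le0$ we have $\eta=\alpha_\pm=0$. For $\xi>0$ we have $\beta\le\sqrt\lambda\,\xi$, and hence

$$
\alpha_+\ge\alpha_-=(1-\beta)(2\lambda\xi-\beta)>0 .
$$

Finally, set

$$
E=m_2e^{\eta(\rho)-\eta(\sigma)},\qquad I_\lambda(t)=\int_D(E-m_2)(x,t)\,dx.
$$

**Lemma 4.1.** *Let $F$ be admissible. Assume either that $D=\Omega'$ and both solutions are equilibria, or that $D=\Omega$ and $\rho,\sigma\le0$ on $\Sigma$. Then*

$$
I_\lambda'=-\int_DE\Big[\alpha_-(\rho)|\nabla\rho|^2+\alpha_+(\sigma)|\nabla\sigma|^2+(V_1-V_2)\big(\beta(\rho)-\beta(\sigma)\big)\Big]dx\le0.\tag{4.1}
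$$

*If $I_\lambda(0)\le0\le I_\lambda(T)$, then $I_\lambda\equiv0$, and $\rho_+$ and $\sigma_+$ are independent of $x$.*

*Proof.* The gradient of $\Theta=E-\phi_2\psi_2$ vanishes on the convex set $\{\phi_1\le\phi_2,\ \psi_2\le\psi_1\}$, so Lemma 3.1 applies. The term $\phi_2\psi_2$ contributes zero to the integrand of (3.1).

Write $E=XY$, where $X=\phi_2e^{\eta(\rho)}$ depends only on $\Phi=(\phi_1,\phi_2)$, and $Y=\psi_2e^{-\eta(\sigma)}$ depends only on $\Psi=(\psi_1,\psi_2)$. The terms containing $\nabla\phi_i\cdot\nabla\psi_j$ cancel in (3.1). The remaining gradient terms are

$$
X\,D^2Y[\nabla\Psi,\nabla\Psi]-Y\,D^2X[\nabla\Phi,\nabla\Phi].
$$

Both $X$ and $Y$ are homogeneous of degree one. For such a function $s_2h(s_1/s_2)$, the Hessian form equals $s_2h''|\nabla(s_1/s_2)|^2$. This gives

$$
D^2X[\nabla\Phi,\nabla\Phi]=X\alpha_-(\rho)|\nabla\rho|^2,\qquad
D^2Y[\nabla\Psi,\nabla\Psi]=-Y\alpha_+(\sigma)|\nabla\sigma|^2 .
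$$

For the zero-order terms we use

$$
\phi_1E_{\phi_1}=E\beta(\rho),\quad\phi_2E_{\phi_2}=E(1-\beta(\rho)),\quad
\psi_1E_{\psi_1}=E\beta(\sigma),\quad\psi_2E_{\psi_2}=E(1-\beta(\sigma)).
$$

This proves the identity in (4.1).

Each of $V_1-V_2$ and $\beta(\rho)-\beta(\sigma)$ either vanishes or has the sign of $m_1-m_2$. Their product is therefore nonnegative, and $I_\lambda'\le0$. If $I_\lambda(0)\le0\le I_\lambda(T)$, then $I_\lambda\equiv0$ and $\nabla\rho_+=\nabla\sigma_+=0$ almost everywhere. Continuity in time gives the conclusion for every $t$. ∎

As $\lambda\to\infty$, the function $E$ tends to $\max\{\phi_1,\phi_2\}\min\{\psi_1,\psi_2\}$. This is the quantity described in Section 1.2.

### 4.2. The linearized system for short horizons

**Lemma 4.2.** *Let $F\in C^1(\overline{\Omega'}\times[0,\infty))$, not necessarily monotone. Let $G=0$ and $m_0\in\mathcal O$. For small $T$ there is an equilibrium with*

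$$
\psi=1+O(T),\qquad\phi=P_tm_0+O(T)\quad\text{in }L^\infty,
$$

*and it depends in a $C^1$ way on the initial density in $L^\infty$. The derivative $\mathcal S$ of $m_0\mapsto m(T)$ preserves integrals and satisfies*

$$
\mathcal S\mu=U(T)\Big[\frac{\mu}{\psi(0)}+\frac{\phi(0)}{\psi(0)}\int_0^TU(t)^*\Big(\gamma\psi^2\,U(t)\frac\mu{\psi(0)}\Big)dt\Big]+\mathcal E,\tag{4.2}
$$

*where $\|\mathcal E\|_{L^1}\le CT^2\|\mu\|_{L^1}$. Here $\gamma=\frac12\partial_zF(x,m)$, and $U(t)$ and $U(t)^*$ lie between $e^{-CT}P_t$ and $e^{CT}P_t$ as positive operators.*

*Proof.* Take a function $\tilde m$ with values in $[\frac12\inf m_0,\,2\sup m_0]$, and solve (2.2) with $V=\frac12F(x,\tilde m)$, $\psi(T)=1$ and $\phi(0)=m_0/\psi(0)$. The map $\tilde m\mapsto\phi\psi$ is $C^1$ in $L^\infty$, jointly with $m_0$. Its values are $P_tm_0+O(T)$, and its derivative in $\tilde m$ has norm $O(T)$. The contraction principle and the implicit function theorem give the equilibrium and its $C^1$ dependence. Conservation of mass gives $\int\mathcal S\mu=\int\mu$.

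Let $\hat\phi$ and $-\hat\psi$ be the derivatives of $\phi$ and $\psi$ in the direction $\mu$. With $W=V+\gamma m$, they satisfy

$$
\begin{cases}
(\partial_t-\Delta+W)\hat\phi=\gamma\phi^2\hat\psi,\qquad(-\partial_t-\Delta+W)\hat\psi=\gamma\psi^2\hat\phi,\\
\hat\phi(0)=(\mu+\phi(0)\hat\psi(0))/\psi(0),\qquad\hat\psi(T)=0,
\end{cases}
$$

and $\mathcal S\mu=\hat\phi(T)$. Let $U(t)$ be the Neumann evolution operator of $\partial_t-\Delta+W$ from time $0$ to time $t$. The stated bounds on $U$ follow from $|W|\le C$.

Take $\|\mu\|_{L^1}=1$ and use the norm of $C([0,T];L^1)$. Duhamel's formula gives $\|\hat\psi\|\le CT\|\hat\phi\|$ and $\|\hat\phi\|\le C(1+\|\hat\psi\|)$. Hence $\hat\psi=O(T)$ and $\hat\phi=U(t)(\mu/\psi(0))+O(T)$. Substitute this into Duhamel's formula for $\hat\psi(0)$, and the result into that for $\hat\phi(T)$. The source $\gamma\phi^2\hat\psi$ contributes $O(T^2)$, and (4.2) follows. ∎

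### 4.3. Construction of probing modes

Let $A(\tau)$ be a smooth symmetric matrix function on $[0,1]$. In $\mathbb R^n\times(0,1)$ consider

$$
\begin{cases}
-\partial_\tau v-\Delta v=f,&v(1)=0,\\
\partial_\tau\mu-\Delta\mu=A(\tau):D^2v,&\mu(0)=\mu_0,
\end{cases}\tag{4.3}
$$

and define, for $y\neq0$,

$$
k(y,\tau)=\int_0^\tau A(s):D^2\Gamma(y,1+\tau-2s)\,ds.\tag{4.4}
$$

**Lemma 4.3.** *Suppose that $k(y_*,\tau_*)<0$ for some $y_*\ne0$ and $\tau_*\in(0,1]$. Then there are $0\le f\in C_c^\infty(\mathbb R^n\times(0,1))$ and $\mu_0\in C_c^\infty(\mathbb R^n)$, with $\int\mu_0=0$, such that the finite-energy solution of (4.3) satisfies*

$$
\mu>0\ \text{ on }\operatorname{supp}f,\qquad\|\mu(\tau_*)\|_{L^1}>\|\mu_0\|_{L^1}.\tag{4.5}
$$

*Proof.* Put $r=|y_*|/4$. The function $k(\cdot,\tau_*)$ is continuous near $y_*$, so we can choose $0\le\chi\in C_c^\infty(B_r)$ with

$$
(k(\cdot,\tau_*)*\chi)(y_*)=-2\kappa<0 .
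$$

Let $f=\chi(y)g_\delta(\tau)$, where $g_\delta\ge0$ is a smooth bump of integral one supported in $(1-\delta,1)$. Then $\mu=e^{\tau\Delta}\mu_0+\mathcal R$, where

$$
\mathcal R(\tau)=\int_0^\tau e^{(\tau-s)\Delta}A(s):D^2v(s)\,ds .
$$

Each $\mathcal R(\tau)$ is integrable and has integral zero. Since $\|D^2v\|_\infty\le\|D^2\chi\|_\infty$, we have $|\mathcal R|\le M$ with $M$ independent of $\delta$. As $\delta\to0$, we have $v(s)\to e^{(1-s)\Delta}\chi$ in $C^2$ for $s<1$. Dominated convergence gives $\mathcal R(y_*,\tau_*)\to-2\kappa$.

Let $\mu^+\ge0$ be a smooth bump supported in $B_r(-Ny_*)$. Then

$$
\frac{\min_{\overline B_r}e^{\Delta}\mu^+}{e^{\tau_*\Delta}\mu^+(y_*)}
\ge c\exp\frac{(N|y_*|+3r)^2-(N|y_*|+2r)^2}{4}\longrightarrow\infty\quad\text{as }N\to\infty .
$$

Fix $N$ large, and scale $\mu^+$ so that $e^\Delta\mu^+>M$ on $\overline B_r$ and $e^{\tau_*\Delta}\mu^+(y_*)<\kappa$. For small $\delta$, the function $\tilde\mu=e^{\tau\Delta}\mu^++\mathcal R$ is then positive on $\operatorname{supp}f$ and negative at $(y_*,\tau_*)$. Consequently,

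$$
\|\tilde\mu(\tau_*)\|_{L^1}>\int\tilde\mu(\tau_*)=\|\mu^+\|_{L^1}.
$$

Finally, take $\mu_0=\mu^+-\mu^+(\cdot-\xi)$. For large $|\xi|$, positivity on $\operatorname{supp}f$ persists and $\|\mu_0\|_{L^1}=2\|\mu^+\|_{L^1}$. Moreover, as $|\xi|\to\infty$,

$$
\|\mu(\tau_*)\|_{L^1}\to\|\tilde\mu(\tau_*)\|_{L^1}+\|\mu^+\|_{L^1}>2\|\mu^+\|_{L^1}.
$$

This gives (4.5). ∎

## 5. Proofs of the main theorems

### 5.1. Proof of Theorem 2.2

Let $c$ be the number (2.3). The pair $(u_2+c,m_2)$ is again a local solution, so we may assume $c=0$. Then $\rho,\sigma\le0$ on $\Sigma$, $\rho(0)\le0$ and $\sigma(T)\le0$. Hence $I_1(0)\le0\le I_1(T)$.

By Lemma 4.1, $\rho_+$ and $\sigma_+$ are independent of $x$. Their traces vanish, so they vanish in $Q$. The last assertion follows by exchanging the two solutions and using $\log(m_1/m_2)=\rho-\sigma$. ∎

### 5.2. Proof of Theorem 2.3

We treat $D=\Omega'$ and $D=\Omega$ together, which also proves (iv).

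**Step I.** The monotonicity of $G$ gives the following alternative at $t=T$:

$$
\rho>\sigma\ge0\ \text{ where }m_1>m_2,\qquad\rho\le\sigma\le0\ \text{ where }m_1\le m_2 .\tag{5.1}
$$

Let $\lambda\to\infty$ in $I_\lambda(T)\le I_\lambda(0)$. The integrand tends to $m_2(e^{\rho_+-\sigma_+}-1)$. At $t=T$ this equals $(m_1-m_2)_+$, by (5.1). At $t=0$ it is at most $(m_1-m_2)_+$, because $\rho_+-\sigma_+\le(\rho-\sigma)_+$. This proves (ii). Exchanging the two solutions and adding gives (1.2).

**Step II.** Assume $m_1(0)\le m_2(0)$. Step I gives $m_1(T)\le m_2(T)$, so $\rho(T),\sigma(T)\le0$ by (5.1). Hence $I_1(T)=0$. Also $I_1(0)\le0$, since $\rho(0)\le\sigma(0)$.

By Lemma 4.1, $I_1\equiv0$, and $\rho_+$ and $\sigma_+$ depend only on $t$. If $D=\Omega$, their traces vanish and we are done.

If $D=\Omega'$, then $I_1\equiv0$ forces $\rho_+=\sigma_+=:s(t)$. The function $s$ is continuous and $s(T)=0$. On any interval where $s>0$, we have $m_1=m_2$, $V_1=V_2$ and $\psi_1=e^{-s(t)}\psi_2$. Since $\frac d{dt}\int\psi_j=\int V_j\psi_j$, the functions $\log\int\psi_1$ and $\log\int\psi_2$ have the same derivative there. So $s$ is constant on that interval. By continuity and $s(T)=0$, we get $s\equiv0$, which proves (iii).

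**Step III.** Existence in (i) is Proposition 3.2. Uniqueness follows by applying (iii) in both directions. ∎

### 5.3. Proof of Theorem 2.4

The first assertion follows from Theorem 2.3. For the second, we may take $G=0$. After a translation, we may assume that $0\in\Omega'$ and $\partial_zF(0,z_0)<0$ for some $z_0>0$.

**Step I.** We first record a localisation estimate. If $\mu\ge0$ has mass one and is supported in a fixed compact subset of $\Omega'$, then

$$
\|P_t\mu-e^{t\Delta}\mu\|_{L^1(\Omega')}\le Ce^{-c/t}.\tag{5.2}
$$

Indeed, both evolutions dominate the Dirichlet evolution in $\Omega'$, which loses mass at most $Ce^{-c/t}$.

Fix a small $r>0$ and a smooth $m_0\in\mathcal O$ equal to $z_0$ on $B_{3r}\Subset\Omega'$. For small $T$, Lemma 4.2 and (5.2) give $\gamma\le-c<0$ on $B_{2r}\times[0,T]$.

Fix $x_1\in\Omega'\setminus\overline B_{3r}$. Let $\mu^+$ and $\mu^-$ be nonnegative smooth bumps of mass one, supported in $B_T(0)$ and $B_T(x_1)$ respectively. By (4.2) and (5.2),

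$$
\|\mathcal S\mu^+\|_{L^1(\Omega'\setminus B_r)}+\|\mathcal S\mu^-\|_{L^1(B_r)}\le CT^2.\tag{5.3}
$$

**Step II.** The sign of $\gamma$ gives

$$
\gamma\psi^2\,U(t)\frac{\mu^+}{\psi(0)}\le-cP_t\mu^++C\,\mathbf 1_{\Omega'\setminus B_{2r}}P_t\mu^+ ,
$$

and the last term is $O(e^{-c/T})$ in $L^1$. Thus (4.2) and (5.2) yield

$$
\mathcal S\mu^+\le Ce^{T\Delta}\mu^+-c\int_0^Te^{(T+2t)\Delta}\mu^+\,dt+\mathcal E',\qquad\|\mathcal E'\|_{L^1}\le CT^2 .
$$

Consider the annulus $Z=\{3\sqrt{T\log(1/T)}<|x|<r\}$. The Gaussian tail estimate gives

$$
\int_Ze^{\vartheta T\Delta}\mu^+=T^{\frac9{4\vartheta}+o(1)}\quad\text{as }T\to0,\text{ uniformly for }1\le\vartheta\le3 .
$$

So the first term contributes $T^{9/4+o(1)}$ to $\int_Z\mathcal S\mu^+$. For $t\ge0.9\,T$ we have $T+2t\ge2.8\,T$, so the second term contributes at most $-T^{1.81}$ for small $T$. Hence $\int_Z\mathcal S\mu^+\le-T^{15/8}$ for small $T$.

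**Step III.** Put $\mu_0=\mu^+-\mu^-$. Using $\int\mathcal S\mu^+=1$ and (5.3), we obtain

$$
\int_{B_r\setminus Z}\mathcal S\mu_0\ge1+T^{15/8}-CT^2>1 .
$$

Since $\int\mathcal S\mu_0=0$, it follows that $\|\mathcal S\mu_0\|_{L^1}>2=\|\mu_0\|_{L^1}$. For this $T$ and small $\epsilon>0$, the equilibria starting from $m_0$ and $m_0+\epsilon\mu_0$ violate (1.2). ∎

### 5.4. Proof of Theorem 2.5

If $H=\frac c2|p|^2+H(0)$, then $(cu,m)$ solves (1.1) with costs $c(F-H(0))$ and $cG$, so Theorem 2.3 applies. It remains to construct the counterexamples. We may assume $0\in\Omega'$.

**Step I.** We choose a smooth path $\pi:[0,1]\to\mathbb R^n$ such that Lemma 4.3 applies to $A(\tau)=D^2H(\pi(\tau))$. We repeatedly use $\Delta\Gamma=\partial_t\Gamma$ in (4.4).

For (i), take $H=\frac12|p|^2$, $\pi=0$ and $\tau_*=\theta$. Then

$$
2k(y,\theta)=\Gamma(y,1+\theta)-\Gamma(y,1-\theta)<0\quad\text{for small }|y|.
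$$

For (ii), take $\tau_*=1$. Suppose first that $D^2H(p_0)=cI+A_0$ for some $p_0$, where $A_0\neq0$ is trace-free. With $\pi\equiv p_0$,

$$
k(y,1)=\frac c2\,\Gamma(y,2)+\frac{A_0y\cdot y}8\int_0^2t^{-2}\Gamma(y,t)\,dt .
$$

The integral is comparable to $|y|^{-n-2}$ for small $y$. Hence $k\to-\infty$ as $y\to0$ along a direction in which $A_0y\cdot y<0$.

In the remaining case, $D^2H=c(p)I$ with $c_1=c(p_1)>c_0=c(p_0)$ for some $p_0,p_1$. Taking $\pi=p_1$ on $[0,1-h]$ and $\pi=p_0$ on $(1-h,1]$ gives

$$
2k(y,1)=c_1\Gamma(y,2)-(c_1-c_0)\Gamma(y,2h).
$$

This is negative when $|y|^2=h$ and $h$ is small. By dominated convergence, it stays negative after a slight smoothing of $\pi$.

In each case, let $f$ and $\mu_0$ be given by Lemma 4.3.

**Step II.** Let $T=\ell^2$, and fix $\zeta\in C_c^\infty(\Omega')$ equal to one near the origin. Define

$$
u_2=\zeta(x)\,\pi(t/\ell^2)\cdot x,\qquad F_0=-\partial_tu_2-\Delta u_2+H(\nabla u_2),\qquad G=u_2(T).
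$$

Let $m_2$ solve the second equation in (2.4), with $u=u_2$ and $m_2(0)=1$. The drift $b=\nabla H(\nabla u_2)$ has compact support, and $|b|+|\operatorname{div}b|\le C$ uniformly in $\ell$. Hence $m_2=1+O(\ell^2)$ by the scalar maximum principle.

For fixed $\ell$ and small $\epsilon$, let $u_1$ solve the first equation in (2.4) with terminal value $G$ and right-hand side

$$
F_0+\epsilon\ell^{-2}f(x/\ell,t/\ell^2).
$$

The implicit function theorem in $C^{2+\alpha,1+\alpha/2}(\overline{Q'})$ provides $u_1$ as a $C^1$ function of $\epsilon$. Let $m_1$ solve the second equation with $u=u_1$ and $m_1(0)=1+\epsilon\mu_0(x/\ell)\in\mathcal O$. The linear parabolic energy and $L^\infty$ estimates [10] show that $m_1$ is $C^1$ in $\epsilon$, with values in $L^\infty(Q')\cap C([0,T];L^2)$.

Write the derivatives at $\epsilon=0$ as $(v_\ell,\mu_\ell)$, in the variables $y=x/\ell$ and $\tau=t/\ell^2$. In $\ell^{-1}\Omega'\times(0,1)$ they satisfy

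$$
\begin{cases}
-\partial_\tau v_\ell-\Delta v_\ell+\ell b\cdot\nabla v_\ell=f,&v_\ell(1)=0,\\
\partial_\tau\mu_\ell-\operatorname{div}(\nabla\mu_\ell+\ell b\mu_\ell+m_2A_\ell\nabla v_\ell)=0,&\mu_\ell(0)=\mu_0,
\end{cases}
$$

with zero boundary fluxes. Here $A_\ell=D^2H(\nabla_xu_2)$ is uniformly bounded, and it equals $A(\tau)$ on any fixed ball once $\ell$ is small.

Energy estimates bound $v_\ell$ and $\mu_\ell$ in $L^\infty L^2\cap L^2H^1$, uniformly in $\ell$. Interior estimates [10] then bound $\nabla v_\ell$ and a Hölder norm of $\mu_\ell$ on $B_R\times[0,1]$, for every $R$. Every limit as $\ell\to0$ is the unique finite-energy solution of (4.3). So $\mu_\ell\to\mu$ locally uniformly on $\mathbb R^n\times[0,1]$. With Fatou's lemma, this shows that $\mu_\ell$ satisfies (4.5) for every small $\ell$.

**Step III.** Fix such an $\ell$, and take $\epsilon>0$ small. Then $m_1>m_2$ on the support of $f(x/\ell,t/\ell^2)$, and

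$$
\|m_1(\tau_*T)-m_2(\tau_*T)\|_{L^1}>\|m_1(0)-m_2(0)\|_{L^1}.
$$

Define

$$
a=\frac{\epsilon\ell^{-2}f(x/\ell,t/\ell^2)}{m_1-m_2}
$$

on that support, and $a=0$ elsewhere. Both densities are smooth in the interior, so $0\le a\in C_c^\infty(Q')$. The cost

$$
F(x,t,z)=F_0(x,t)+a(x,t)\big(z-m_2(x,t)\big)
$$

is therefore smooth and admissible, and both $(u_1,m_1)$ and $(u_2,m_2)$ are equilibria for $(F,G)$. This proves (ii).

In case (i) we have $u_2=0$, $m_2=1$ and $F_0=G=0$, so $F=a(x,t)(z-1)$, as required. ∎
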